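# How Many Kernels Does a Multi-Kernel SVM Need for Its Fast Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso-type multi-kernel SVM attains a fast excess hinge risk when the target uses few kernels and Bernstein and correlation conditions hold. We ask whether a rule attaining this rate can itself be sparse. At penalty level $\lambda$, the estimator selects order $\lambda^{-2}$ kernels in the worst case over nearly orthogonal dictionaries, even when the target uses two.

We then bound all polynomial-time learners, assuming that 3SAT with $N_0$ clauses has no randomized $2^{O(N_0^{0.96})}$-time algorithm. The targets have polylogarithmic sparsity and local Bernstein exponent one. For quasi-polynomially many rank-one kernels, the best worst-case rate with $k$ kernels is $(nk)^{-1/2}$ up to logarithms, for $k$ between polylogarithmic and $n$. Exhaustive search attains $1/n$ up to logarithms with no more kernels than the target. For nearly orthogonal kernels with polynomial eigenvalue decay, the best efficient rate with at most $2^{\sqrt{\log n}}$ kernels is the square root of the fast rate, up to a factor $n^{o(1)}$.

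## 1 Introduction

Sparse multiple kernel learning has two aims: accurate prediction from a large dictionary, and a rule that uses only a few of its kernels. Lv, Wang, Liu and Liu [1] addressed the first aim for the hinge loss. If the target uses $s$ kernels, their estimator has excess risk of order $(s\lambda^2)^{\kappa/(2\kappa-1)}$, where $\kappa$ is the Bernstein exponent. Their proof places the estimation error in a cone, which does not limit the number of nonzero components.

For a smooth loss with $\kappa=1$, the second aim follows from the first, since the estimator can be rounded to $2s$ kernels at the same rate. The hinge loss behaves differently. The Bernstein condition bounds the risk only from below, and deleting small components can have a first-order cost. We show that this cost can be unavoidable.

- The Lasso-type SVM can select order $n/\log n$ nearly orthogonal kernels when $s=2$ (Theorem 2).
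- Under the 3SAT hypothesis, a polynomial-time learner needs $n/\mathrm{polylog}\,n$ rank-one kernels in the worst case to reach the fast rate. For polylogarithmic $s$ and each rational local Bernstein exponent, we determine the trade-off up to logarithms (Theorems 1 and 3).
- Under the same hypothesis, very sparse efficient rules lose half the exponent of the nonparametric rate, even for nearly orthogonal kernels (Theorem 4).

Section 2 introduces the algorithms, Section 3 states the results, and Section 4 discusses earlier work. Proofs are in the appendices.

## 2 Preliminaries and Algorithms

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $Y_i\in\{\pm1\}$ and $n\ge3$. Let $K_1,\dots,K_M$ be measurable kernels with $K_m(x,x)\le1$ and separable RKHSs $H_m$. A *rule* is a tuple $f=(f_m)$ with $f_m\in H_m$, evaluated as $\sum_m f_m$. Its number of nonzero components is $|f|_0$.

Let $\mathcal E(f)=\mathbb E(1-Yf(X))_+$, with empirical version $\mathcal E_n$, and let $\mathcal B_M=\{f:\max_m\|f_m\|_{K_m}\le3\}$. The radius 3 suits our examples, and multiplying the kernels by 9 gives unit balls. The target $f^*$ minimizes $\mathcal E$ over $\mathcal B_M$ and has support $S$ of size $s\ge1$. Write $\mathrm{Ex}(f)=\mathcal E(f)-\mathcal E(f^*)$.

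With $\|\cdot\|_2$ and $\|\cdot\|_n$ the population and empirical $L_2$ norms, define
$$|g|_m^2=\|g\|_2^2+\lambda^2\|g\|_{K_m}^2,\qquad |g|_{m,n}^2=\|g\|_n^2+\lambda^2\|g\|_{K_m}^2,\qquad I(f)=\sum_m|f_m|_m .$$
The estimator of [1], with a common tuning parameter, minimizes over $\mathcal B_M$ the convex objective
$$J(f)=\mathcal E_n(f)+\lambda\sum_m|f_m|_{m,n}.$$
*Exhaustive search* minimizes $J$ under the further constraint $|f|_0\le s$.

To *round* $f$ to $k$ kernels, keep the $\lceil k/2\rceil$ components with the largest values of $a_m=|f_m|_{m,n}$. Let $T$ be the sum of the remaining $a_m$. If $T>0$, replace the remaining components by the average of $\lfloor k/2\rfloor$ independent draws, each equal to $Tf_m/a_m$ with probability $a_m/T$.

## 3 Main Results

**Condition A (Bernstein).** For some $\kappa\ge1$ and $c_0>0$, every $f\in\mathcal B_M$ with $\|f-f^*\|_2\le1$ satisfies $\|f-f^*\|_2^{2\kappa}\le c_0\,\mathrm{Ex}(f)$.

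This condition is local. Since $\mathrm{Ex}(f)\le\|f-f^*\|_2$, imposing it on all of $\mathcal B_M$ would force that set to have bounded $L_2$ diameter. The examples in Theorems 2 and 4 satisfy the global form as well.

**Condition B (complexity).** The number $\epsilon$ satisfies $n\epsilon^2\ge\log(Mn)$, and the eigenvalues $\nu_{m,l}$ of each kernel's integral operator satisfy $\sum_l\nu_{m,l}/(\nu_{m,l}+\epsilon^2)\le n\epsilon^2$.

**Condition C (correlation).** For some $\Gamma>0$, every rule satisfies $\Gamma^2\sum_{m\in S}\|g_m\|_2^2\le\|g\|_2^2$.

The kernels are *nearly orthogonal* if every rule satisfies $\frac12\sum_m\|g_m\|_2^2\le\|g\|_2^2\le2\sum_m\|g_m\|_2^2$. This implies Condition C.

The first theorem is our benchmark. Part (i) is essentially the rate of [1], and part (ii) applies Maurey's sampling argument to it.

**Theorem 1.** Assume Conditions A–C and put $R=(s\lambda^2)^{\kappa/(2\kappa-1)}$. There are an absolute constant $C_0$ and constants $c,C$ depending on $c_0,\kappa,\Gamma$ with the following property. If $\lambda\ge C_0\epsilon$ and $s\lambda^2\le c$, then with probability at least $1-2n^{-2}$, for every $f\in\mathcal B_M$ with $J(f)\le J(f^*)+R$:

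(i) $\mathrm{Ex}(f)\le CR$.

(ii) For each $k\ge2s$, with probability at least $0.9$ over the rounding, the rounded rule has excess risk at most $C\big(R+R/(\lambda\sqrt k)\big)$.

Thus exhaustive search attains the rate $R$ with $s$ kernels. For a loss with Lipschitz derivative, unbiasedness of the rounding replaces the last term by its square, so $k=2s$ suffices when $\kappa=1$. For the hinge loss the bound asks for $k\asymp\lambda^{-2}$, and the estimator can use that many.

**Theorem 2.** (i) Suppose the kernels are nearly orthogonal, Condition B holds, and $C_0\epsilon\le\lambda\le1$. With probability at least $1-2n^{-2}$, every minimizer of $J$ over $\mathcal B_M$ has at most $16\lambda^{-2}$ nonzero components.

(ii) There are absolute constants $c,C>0$ such that, whenever $C\sqrt{\log n/n}\le\lambda\le c$, some problem has the following properties. It has $M\le n$ nearly orthogonal rank-one kernels, $s=2$, $\kappa=1$ and $c_0\le C$. With probability at least $1-2n^{-2}$, every $f\in\mathcal B_M$ with $J(f)\le\min_{\mathcal B_M}J+\lambda^2/20$ satisfies $|f|_0\ge c\lambda^{-2}$.

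To treat other algorithms we need a complexity assumption.

**Hypothesis H.** No bounded-error randomized algorithm decides 3SAT with $N_0$ clauses in time $2^{O(N_0^{0.96})}$.

This follows from the randomized form of the Almost-Exponential Time Hypothesis of [9]. The refutation of the Exponential Time Hypothesis reported there has running time $2^{N_0^{1-o(1)}}$ and does not contradict H.

A *polynomial-time learner* is a randomized algorithm that reads binary digits of the sample and runs in time polynomial in $n$ and $M$. In our examples each kernel is a known multiple of the linear kernel on a block of coordinates, so the output is a coefficient vector. It need not lie in $\mathcal B_M$.

**Theorem 3.** Assume H and fix a rational $\kappa\ge1$. For suitable constants $c_0,\Gamma$, let $\mathcal P_n$ be the class of problems with rank-one kernels, $M\le n^{\log n}$, $s\le\log^9n$, and Conditions A and C. No polynomial-time learner returns, for all large $n$ and every problem in $\mathcal P_n$, with probability at least $1/2$, a rule satisfying
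$$k:=\max(1,|f|_0)\le n\qquad\text{and}\qquad \mathrm{Ex}(f)\le\frac{n^{-1/(4\kappa-2)}}{\sqrt k\,\log^7n}.$$

On $\mathcal P_n$ we may take $\epsilon^2=\log(Mn)/n$ and $\lambda=C_0\epsilon$. Minimizing $J$ to accuracy $R$ takes polynomial time, so Theorem 1(ii) matches Theorem 3 up to logarithms for $2\log^9n\le k\le n$. In particular, the fast rate $n^{-\kappa/(2\kappa-1)}$ requires $n/\mathrm{polylog}\,n$ kernels, whatever the value of $\kappa$.

**Theorem 4.** Assume H. Fix a rational $\tau\in(0,1)$ and $\gamma>0$, and put $\epsilon=n^{-1/(2+2\tau)}$. Let $\mathcal Q_n$ be the class of problems with $M\le n$ nearly orthogonal kernels, $\nu_{m,l}\le l^{-1/\tau}$, $s\le\log^5n$, Condition B, and Condition A with $\kappa=1$ and a suitable absolute $c_0$. No polynomial-time learner returns, for all large $n$ and every problem in $\mathcal Q_n$, with probability at least $1/2$, a rule satisfying
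$$|f|_0\le2^{\sqrt{\log n}}\qquad\text{and}\qquad\mathrm{Ex}(f)\le\epsilon\,n^{-\gamma}.$$

On $\mathcal Q_n$, exhaustive search attains $O(s\epsilon^2)$, and rounding to $2s$ kernels attains $O(\sqrt s\,\epsilon)$. The exponent in Theorem 4 is therefore sharp.

## 4 Related Work

Risk bounds for doubly penalized kernel learning are given in [1, 2], and for partially linear SVMs in [3]. Under eigenvalue conditions, the Lasso selects $O(s)$ variables [4]. So does $\ell_1$-penalized quantile regression when the response has a regular conditional density [5]. Theorem 2 shows that the Bernstein condition cannot replace such regularity.

Shalev-Shwartz, Srebro and Zhang [6] analyze Maurey's rounding for smooth and Lipschitz losses. Their lower bounds concern problems with no accurate sparse rule, whereas our optimal rules are sparse.

The closest computational results concern least squares. Zhang, Wainwright and Jordan [7] prove a gap governed by the restricted eigenvalue. Foster, Karloff and Thaler [8] allow the output extra variables but use unrestricted designs. Lin, Mirrokni and Woodruff [10] show conditionally that the output sparsity must grow almost linearly with the restricted condition number. These gaps come from poor conditioning. Ours are polynomial in $n$ with constant $c_0$ and $\Gamma$, on problems where a convex program already attains the fast rate.

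Several tools are borrowed. We start from the PCP theorem of Dinur [11] and the graph of Manurangsi [9]. That graph was subsampled in [12], and sparse small subgraphs were obtained from a planted clique hypothesis in [13]. Our counting argument follows the fingerprint idea of [14], and our edge vectors are a quantitative form of those in [15]. Moment matching for nonsmooth functionals goes back to [16].

## 5 Conclusion

For the hinge loss, the conditions that give a fast rate do not guarantee an efficiently computable sparse rule with that rate, assuming H. The results concern excess hinge risk rather than classification error, and the hard distributions put positive mass on the margin $Yf^*(X)=1$. We have not determined the trade-off for polynomially large $s$, or for polynomially large $k$ in the setting of Theorem 4.

## Appendix A: Proofs

The proofs have three parts. We first establish a deviation bound, which gives the upper bounds. We then build a classification problem whose excess risk dominates the residual of a prescribed linear system. Finally, we choose a hard system and simulate the learner's sample without knowing its sparse solution. Unnumbered constants $c,C$ may change from line to line.

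We use Bousquet's inequality [17] in the following form. If a class of functions is bounded by $b$ and has variances at most $v^2$, then $W=\sup|(P_n-P)g|$ satisfies
$$W\le C\big(\mathbb EW+v\sqrt{u/n}+bu/n\big)\tag{1}$$
with probability at least $1-e^{-u}$.

**Lemma 1.** Assume Condition B and $\lambda\ge C_0\epsilon$. Each of the following holds with probability at least $1-n^{-2}$.

(a) $\frac12|g|_m\le|g|_{m,n}\le2|g|_m$ for all $m$ and $g\in H_m$.

(b) For a fixed $\Delta>0$ and a fixed function $\psi(x,y,\cdot)$ that is 1-Lipschitz and vanishes at zero,
$$\sup_{I(g)\le\Delta}|(P_n-P)\psi(X,Y,g(X))|\le C_1\epsilon\Delta,$$
where $C_1$ is absolute.

*Proof.* Let $W_m=\sup_{|g|_m\le1}|n^{-1}\sum_i\sigma_ig(X_i)|$, with Rademacher signs $\sigma_i$. Diagonalizing the covariance operator gives
$$\mathbb EW_m^2=\frac1n\sum_l\frac{\nu_{m,l}}{\nu_{m,l}+\lambda^2}\le\epsilon^2.$$
Functions in this ball satisfy $\|g\|_2\le1$ and $\|g\|_\infty\le1/\lambda$. Applying (1), taking a union bound and integrating gives $\mathbb E\max_mW_m\le C\epsilon$.

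For (a), symmetrization and contraction bound the expected supremum of $|(P_n-P)g^2|$ over this ball by $C\epsilon/\lambda$. Apply (1) with $v=1/\lambda$, $b=1/\lambda^2$ and $u=2\log(Mn)$. For large $C_0$, all $M$ suprema are at most $1/2$.

For (b), the expected supremum is at most $C\Delta\,\mathbb E\max_mW_m$. Apply (1) with $v=\Delta$, $b=\Delta/\lambda$ and $u=2\log n$. ∎

We take $C_0\ge8C_1$ from now on.

### Proof of Theorem 1

Let $\Delta=C_2R/\lambda$ with $C_2\ge8$, and apply Lemma 1 to the increment of the hinge loss at $f^*$. Suppose $J(f)\le J(f^*)+R$ and that $g=f-f^*$ has $I(g)\le\Delta$. The triangle inequality on $S$ gives
$$\mathrm{Ex}(f)+\tfrac\lambda2I(g)\le4\lambda\sum_{m\in S}|g_m|_m+\tfrac\lambda4\Delta.\tag{2}$$
If $I(g)=\Delta$, Condition C yields
$$\mathrm{Ex}(f)+C_2R/4\le4\lambda\sqrt s\,\|g\|_2/\Gamma+24s\lambda^2.\tag{3}$$
When $\|g\|_2>1$, convexity and Condition A give $\mathrm{Ex}(f)\ge\|g\|_2/c_0$, contradicting (3) for small $s\lambda^2$. When $\|g\|_2\le1$, Condition A and Young's inequality bound the right side of (3) by $\mathrm{Ex}(f)+CR$. This is a contradiction for large $C_2$.

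The set $\{f\in\mathcal B_M:J(f)\le J(f^*)+R\}$ is convex and contains $f^*$. Hence all its members satisfy
$$I(f-f^*)<\Delta,\tag{4}$$
and (2) proves (i).

For (ii), we have $T\le\sum_{m\notin S}|f_m|_{m,n}\le2\Delta$. The rounding is unbiased, and each draw has $L_2$ norm at most $2T$. Its expected $L_2$ error is therefore at most $2T/\sqrt{\lfloor k/2\rfloor}$. Markov's inequality and the Lipschitz property of the loss finish the proof. ∎

### A family of classification problems

Let $Y$ be a uniform sign independent of $Z=(Z_0,Z')$, and put $X=YZ$. Rules have the form $f(x)=wx_0+\theta\cdot x'$. The coordinate $x_0$ has its own linear kernel.

Suppose $A\theta^*=b$ and $\|b\|_1\le1$. Let $Z$ be an equal mixture of three parts.

- **Part I.** Here $Z'$ is symmetric, $|\theta^*\cdot Z'|\le1/4$, and $Z_0=(1-U)/2$ with $|U|\le1$. Given $Z'$, the variable $U-\theta^*\cdot Z'$ has median zero, and its law dominates the density $2^{1-2\kappa}|u|^{2\kappa-2}$ on $[-1/4,1/4]$.
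- **Part II.** Here $Z'=A^\top\xi$ and $Z_0=(1-b\cdot\xi)/2$, where $\xi$ is a uniform sign vector.
- **Part III.** Here $Z'=0$ and $Z_0=-3/8$.

**Lemma 2.** The rule $f^*=(2,\theta^*)$ minimizes $\mathcal E$. With $v=(\theta-\theta^*)\cdot Z'$, every rule satisfies
$$\mathrm{Ex}(f)\ge c\Big(|w-2|+\|A\theta-b\|_2+\mathbb E_{\rm I}\min(|v|,1)^{2\kappa}\Big),\tag{5}$$
where $c>0$ depends only on $\kappa$.

*Proof.* Let $L_f=1-wZ_0-\theta\cdot Z'$. In the three parts, $L_{f^*}$ equals $U-\theta^*\cdot Z'$, $0$ and $7/4$ respectively. We construct a weight $\alpha\in[0,1]$ with $\alpha L_{f^*}=(L_{f^*})_+$ and $\mathbb E\alpha Z=0$.

In Part I, take $\alpha=1$ if $L_{f^*}>0$ and $\alpha=0$ if $L_{f^*}<0$, and split ties so that $\mathbb E[\alpha\mid Z']=1/2$. Since $\alpha>0$ forces $Z_0\le5/8$, the number $e=\mathbb E_{\rm I}\alpha Z_0$ lies in $[0,5/16]$. In Part II take $\alpha=2(3/8-e)\in[1/8,3/4]$, and in Part III take $\alpha=1$. Both required properties hold, so
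$$\mathrm{Ex}(f)=\mathbb E\,\psi(L_f),\qquad \psi(u)=u_+-\alpha u\ge0.\tag{6}$$

Put $\delta=w-2$. In Part II we have $\psi(u)\ge|u|/8$ and $L_f=\xi\cdot(b-A\theta)-\delta Z_0$, where $Z_0\ge0$ has mean $1/2$. Jensen's and Khintchine's inequalities give
$$\mathbb E_{\rm II}|L_f|\ge\max\big\{|\delta|/2,\ \|A\theta-b\|_2/\sqrt2-|\delta|/2\big\}.$$
This controls the first two terms of (5).

In Part I, $\psi$ is 1-Lipschitz, so $\mathbb E_{\rm I}\psi(L_{f^*}-v)\le3\,\mathrm{Ex}(f)+|\delta|$. When $L_{f^*}$ lies strictly between $0$ and $v$, the integrand equals $|v|-|L_{f^*}|$. Integrating against the density lower bound gives the last term. ∎

We also have
$$\|f-f^*\|_2\le|w-2|+\|A\theta-b\|_2+(\mathbb E_{\rm I}v^2)^{1/2}.\tag{7}$$

In the *sign design*, $Z'$ is a uniform sign vector in Part I, each coordinate has its own kernel, and the columns of $A$ have $\ell_1$ norm at most one. The Paley–Zygmund inequality gives $P_{\rm I}(|v|\ge\|\theta-\theta^*\|_2/2)\ge3/16$, so (5) and (7) imply Condition A.

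For any rule $g=(w,\theta)$ in this design, Part III gives $|w|\le C\|g\|_2$, and Part I then gives $\|\theta\|_2\le C\|g\|_2$. All coordinates are bounded by one, so Condition C follows. The constants depend only on $\kappa$.

We now specify the law of $U$. For $0<a\le1/4$, let $h(u)=\frac12\max(|u|,a)^{2\kappa-2}$ on $[-1/2,1/2]$, with integral $\bar h\le1/2$. Let $F_{z,\mu}$ consist of the density $h$, an atom of mass $z$ at zero, and atoms of masses
$$(1-\bar h-z)/2\pm h(0)\mu\quad\text{at }\pm1.$$
We use two cases, and both satisfy the density requirement of Part I.

- If $z=0$ and $|\mu|\le a$, the median is $\mu$.
- If $\kappa=1$ and $z,|\mu|\le1/4$, the mean is $\mu$ and the median is $\mathrm{sign}(\mu)(|\mu|-z)_+$.

In our examples with $\kappa=1$, the conditional mean of $U$ in Part I is thus bounded by $\max|\mu|$. Since $Z'$ is centered in each part,
$$|\mathbb E[Z_0\,\theta\cdot Z']|\le(\max|\mu|+\|b\|_1)\,\|\theta\cdot Z'\|_2,\qquad\text{while }\|Z_0\|_2\ge1/5.\tag{8}$$

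### Proof of Theorem 2

(i) Let $j=\lceil16\lambda^{-2}\rceil$, and suppose a minimizer $\hat f$ has at least $j$ nonzero components. Let $g$ be the sum of $\hat f_m/|\hat f_m|_{m,n}$ over $j$ of them. By Lemma 1(a), $I(g)\le2j$ and $\|g\|_2\le\sqrt{8j}$.

For small $t>0$, the rule $\hat f-tg$ is feasible and its penalty is smaller by $t\lambda j$. Optimality and Lemma 1(b), applied to the absolute value, give
$$\lambda j\le P_n|g|\le\sqrt{8j}+\lambda j/4.$$
Hence $j\le128/(9\lambda^2)$, a contradiction.

(ii) Let $q=\lfloor c'\lambda^{-2}\rfloor$ for a small absolute $c'$. Use the sign design with $\kappa=1$ and
$$A=\big[\mathbf 1_q/(2q),\ \mathrm{Id}_q\big],\qquad\theta^*=\lambda e_1,\qquad b=\lambda\mathbf 1_q/(2q),\qquad U\mid Z'\sim F_{0,\theta^*\cdot Z'}.$$
Give each of the $q+1$ coordinates of $x'$ the linear kernel multiplied by $\lambda^2$. Then $f^*\in\mathcal B_M$. By (7), $\mathcal B_M$ has bounded diameter, so Condition A holds globally.

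The off-diagonal part of $\mathbb EZ'Z'^\top$ has norm $O(q^{-1/2})$, and its diagonal entries are at least $1/3$. Together with (8), this gives near orthogonality for small $\lambda$.

The penalty is $\lambda$ times a weighted $\ell_1$ norm. All weights are at most $\sqrt2$, and those of $\theta$ are at least one. Let $\bar J$ be $J$ with $\mathcal E$ in place of $\mathcal E_n$.

The dense vector $\theta^\circ=(0,b)$ solves $A\theta^\circ=b$. By (6), the rule $f^\circ=(2,\theta^\circ)$ has excess risk $\|\theta^\circ-\theta^*\|_2^2/12\le\lambda^2/6$. Its penalty is below that of $f^*$ by at least $(1-\sqrt2/2)\lambda^2\ge\lambda^2/4$. Thus
$$\bar J(f^\circ)\le\bar J(f^*)-\lambda^2/12.\tag{9}$$

If $|f|_0\le q/2$, at least $q/2$ entries of $A\theta-b$ equal $(\theta_1-\lambda)/(2q)$. By (5),
$$\bar J(f)-\bar J(f^*)\ge(c-\sqrt2\lambda)|w-2|+\big(c/\sqrt{8q}-\sqrt2\lambda\big)|\theta_1-\lambda|\ge0\tag{10}$$
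when $c'$ and $\lambda$ are small.

Take $\epsilon^2=2\log n/n$. Both $f^\circ$ and, by (4), every near-minimizer lie within $I$-distance $\Delta=2C_2\lambda$ of $f^*$. On that set, the increments of $J$ and $\bar J$ from $f^*$ differ by at most $2C_1C_2\epsilon\lambda$. This is at most $\lambda^2/100$ when $\lambda/\epsilon$ is large. Since $1/12-2/100>1/20$, (9) and (10) force $|f|_0>q/2$. ∎

The remaining proofs use the following proposition, proved in Appendix B. Given $N$, $A_0$ and $b_0$, call $\beta$ a *certificate* if
$$k=\max(1,\|\beta\|_0)\le2^{\sqrt N}\qquad\text{and}\qquad\|A_0\beta-b_0\|_2<\frac1{72N^3\sqrt k}.$$

**Proposition 1.** A randomized algorithm maps a 3SAT formula with $N_0$ clauses to an integer $N\in[N_0,\,N_0\,\mathrm{polylog}\,N_0]$ and a rational system $(A_0,b_0)$. Its running time and the number $p$ of columns are $2^{N^{0.9+o(1)}}$. The columns and $b_0$ have $\ell_1$ norm at most one. For large $N_0$:

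(a) If the formula is satisfiable, then with probability at least $1/6$ there is a $\beta^*$ with $A_0\beta^*=b_0$, $\|\beta^*\|_0\le3N^4$ and $\|\beta^*\|_1\le1$.

(b) If it is unsatisfiable, then with probability $1-o(1)$ there is no certificate.

Certificates can be checked directly. To contradict H, it therefore suffices to find one with constant probability, in time $2^{O(N^{0.95})}$, whenever $\beta^*$ exists.

We do this by running the learner, with a time limit, on a *reference sample* that does not depend on $\beta^*$. Numerical parameters may be rounded to nearby rationals. The reference laws consist of point masses and power densities, so the digits read by the learner can be generated with total variation error $o(1)$.

### Proof of Theorem 3

Take $n=2^{\lfloor\sqrt N\rfloor}$ and $a=(100n)^{-1/(4\kappa-2)}$. Suppose $\beta^*$ exists. Let $P$ be the sign design with linear kernels and
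$$A=A_0,\qquad b=ab_0,\qquad\theta^*=a\beta^*,\qquad U\mid Z'\sim F_{0,\theta^*\cdot Z'}.$$
It has $M=p+1$ and $s\le3N^4+1$, so it belongs to $\mathcal P_n$ for large $N$.

The reference law $Q$ uses $F_{0,0}$ in Part I and is otherwise identical. Only the atoms at $\pm1$ differ, and under $F_{0,0}$ each has mass at least $1/4$. Therefore
$$\chi^2(P\,\|\,Q)\le\tfrac83h(0)^2a^2\le a^{4\kappa-2}.$$
Pinsker's inequality gives $\mathrm{TV}(P^n,Q^n)<0.1$.

A learner as in the theorem, run on the reference sample, thus meets its guarantee for $P$ with probability at least $0.4$. In that event, (5) gives
$$\|A_0(\theta/a)-b_0\|_2\le\frac{C}{\sqrt k\,\log^7n}.$$
Since $\log^7n\asymp N^{3.5}$ and $\|\theta\|_0\le k\le n$, the vector $\theta/a$ is a certificate. The running time is $2^{N^{0.9+o(1)}}$, contradicting H. ∎

### Proof of Theorem 4

For $\kappa=1$, the preceding proof hides components of size $n^{-1/2}$. We now hide components of size almost $\epsilon$, using the fact that an atom at zero makes the median a nonsmooth function of $\mu$.

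Take $n=2^{\lceil N^{0.95}\rceil}$, so that $p=n^{o(1)}$. Set
$$D=\Big\lfloor\frac{n\epsilon^2}{2p}\Big\rfloor,\quad r=\lceil\sqrt{\log n}\,\rceil,\quad\eta=\frac{\epsilon e^{-2r}}{4(r+1)},\quad\rho=\frac1{2^r(2r+1)},\quad a=\frac{\rho\eta}2.$$
Then $a=\epsilon n^{-o(1)}$, and $Dp\ge n\epsilon^2/4$ for large $n$.

*The problem.* Index the coordinates of $x'$ by cells $(j,i)\in[p]\times[2D]$. Kernel $j$ is the linear kernel on block $j$, multiplied by $Dp\epsilon^2\le1$. Put $\beta_j(\theta)=(2D)^{-1}\sum_i\theta_{ji}$, and define
$$A\theta=p^{-2}A_0\beta(\theta),\qquad b=p^{-2}ab_0.$$
In Part I, choose a uniform cell $(j,i)$ and a uniform sign $\sigma$. Set $Z'=\sigma e_{ji}$ and $U=\sigma V$, where $V\sim F_{z_i,\mu_{ji}}$. We take $z_i=r\eta$ for $i\le D$ and $z_i=0$ for $i>D$. Let $\theta^*_{ji}$ be the median of $F_{z_i,\mu_{ji}}$.

*The parameters.* Let $\pi_0$ be uniform on $\{l\eta:l=-r,\dots,r\}$. The signed measure
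$$\Xi=\sum_{l=0}^r(-1)^{r-l}\binom rl\delta_{(l+1)\eta}$$
annihilates polynomials of degree less than $r$. Let $\pi_j=\pi_0+\rho|\beta_j^*|\,\Xi$, reflected about zero if $\beta_j^*<0$. This is a probability measure with the same moments as $\pi_0$ below order $r$.

For $i\le D$, draw $\mu_{ji}\sim\pi_j$ independently. Then $\theta^*_{ji}$ equals $\eta\,\mathrm{sign}(\beta_j^*)$ with probability $\rho|\beta^*_j|$, and is zero otherwise. For $i>D$, set
$$\mu_{ji}=d_j:=2a\beta_j^*-\frac1D\sum_{i'\le D}\theta^*_{ji'}.$$
This makes $\beta(\theta^*)=a\beta^*$, so $A\theta^*=b$. Moreover, $|d_j|\le\eta$ and $\sum_j\mathbb Ed_j^2\le\eta^2/D$. Block $j$ of $\theta^*$ vanishes whenever $\beta_j^*=0$.

*Membership in $\mathcal Q_n$.* The following hold for every realization of the parameters and large $n$.

- We have $s\le3N^4+1\le\log^5n$ and $\|f_j^*\|_{K_j}\le\sqrt2\,\eta/\epsilon\le1$ for $j\in[p]$.
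- Each block kernel has rank $2D\le n\epsilon^2=\epsilon^{-2\tau}$ and eigenvalues at most $\epsilon^2$. This gives Condition B and the eigenvalue decay.
- Different blocks interact only in Part II. Their cross terms total at most $p^{-3}\|\beta(\theta)\|_2^2/3$, whereas $\sum_j\|f_j\|_2^2\ge\|\beta(\theta)\|_2^2/(3p)$. With (8), this gives near orthogonality.
- For $f\in\mathcal B_M$, we have $|v|\le6$ in Part I, and the right side of (7) is bounded. Hence (5) gives Condition A globally.

*The reference sample.* Draw $\mu_{ji}\sim\pi_0$ independently for $i\le D$, put $\mu_{ji}=0$ for $i>D$, and then draw $n$ observations. We compare this with the preceding mixture in two steps.

First replace each $d_j$ by zero. Since $\chi^2(F_{0,d}\|F_{0,0})=2d^2$, the expected Kullback–Leibler divergence between the samples is at most
$$\frac n{3p}\sum_j\mathbb Ed_j^2\le\frac{n\eta^2}{3pD}=o(1).$$

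Next replace each $\pi_j$ by $\pi_0$. Condition on all sampling variables except the parameters and the signs of those $V$ with $|V|=1$. The conditioned variables have a law free of the parameters. Each cell expects at most $\frac23\epsilon^{-2}$ observations. By Chernoff's bound, all cells receive at most $\epsilon^{-2}$ with probability $1-o(1)$.

Given its parameter, a cell with $i\le D$ now contains $u\le\epsilon^{-2}$ independent signs with mean $x=\mu_{ji}/(1/2-r\eta)$, where $|x|\le\epsilon e^{-2r}$. Their density relative to uniform signs is $\prod_l(1+x\sigma_l)$. In the difference of the two mixtures, all Walsh coefficients of degree less than $r$ vanish. Its squared $L_2$ norm is therefore at most
$$4\sum_{l\ge r}\binom ul(\epsilon e^{-2r})^{2l}\le8e^{-4r^2}\le8n^{-4}.$$
The cells are conditionally independent, and there are at most $n$ of them. The two steps together thus change the law of the sample by $o(1)$ in total variation.

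*Conclusion.* Run a learner as in the theorem on the reference sample. By (5), with probability at least $1/2-o(1)$, the vector $\beta=\beta(\theta)/a$ satisfies
$$\|\beta\|_0\le2^{\sqrt{\log n}},\qquad\|A_0\beta-b_0\|_2\le Cp^2\epsilon n^{-\gamma}/a=n^{-\gamma+o(1)}.$$
For large $N$ this is a certificate. The running time is $2^{O(N^{0.95})}$, contradicting H. ∎

## Appendix B: Proof of Proposition 1

We use two known results.

Dinur's theorem ([11]; Theorem 6 of [9]) gives a polynomial-time map to a 3SAT formula with $N\le N_0\,\mathrm{polylog}\,N_0$ variables, each occurring in a bounded number of clauses. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a fixed positive fraction of the clauses. Taking disjoint copies ensures $N\ge N_0$.

For such a formula and $\ell=\lceil N^{0.9}\rceil$, Manurangsi [9, Section 3, equation (1) and Lemma 9] gives an explicit graph on $2^\ell Q$ vertices, where $Q=\binom N\ell$. In the satisfiable case it has a $Q$-clique. Otherwise, for every $t$, it has at most
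$$2^{4N}(2^{-\omega}Q)^{2t}\tag{11}$$
labelled copies of $K_{t,t}$. Here $\omega=c_1\ell^2/N\asymp N^{0.8}$ for a constant $c_1\in(0,1]$.

**Step 1: making small subgraphs sparse.** Keep each vertex with probability $2^{\omega/2}/Q$, obtaining $G_1$. Keep each vertex of $G_1$ with probability $2^{-\omega/4}$, obtaining $G_2$. In the satisfiable case the clique retains $2^{\omega/4}$ vertices on average. So $G_2$ has a clique of size $2N^2+2$ with probability $1-o(1)$.

Consider the unsatisfiable case, and let $t=\lceil N^{1/4}\rceil$ and $d=\lceil\sqrt N\rceil$. By (11), the expected number of copies of $K_{t,t}$ in $G_1$ is at most $2^{4N-\omega t}=o(1)$. Condition on a graph $G_1$ with none.

Call a vertex set $W$ *bad* if it induces minimum degree above $d$ and has size $u\le2^{\sqrt N+1}$. Sample its vertices at rate $N^{-1/8}/2$. By Chebyshev's inequality, a given vertex has fewer than $t$ sampled neighbours with probability at most $8N^{-3/8}\le N^{-1/8}/2$. Add all such vertices to the sample. It follows that some $W_0\subseteq W$ has size at most $N^{-1/8}u$, with every vertex of $W\setminus W_0$ having at least $t$ neighbours in $W_0$.

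Any $t$ vertices have fewer than $t$ common neighbours. Given $W_0$, there are thus at most $tu^t$ candidates for each remaining vertex. The number of bad sets of size $u$ is at most
$$\big((2N)^\ell+1\big)^{N^{-1/8}u}(tu^t)^u=2^{O(uN^{0.775}\log N)}\le2^{\omega u/8}.$$
Each survives with probability $2^{-\omega u/4}$, so with probability $1-o(1)$ none survives.

On this event, any set of at most $2^{\sqrt N}$ edges of $G_2$ has an orientation with all out-degrees at most $d$. To obtain it, repeatedly remove a vertex of smallest degree and orient its remaining edges outward.

**Step 2: encoding edges as vectors.** Give each vertex $v$ an independent uniform vector $\chi_v\in\{\pm1/N\}^{N^2}$. These are unit vectors. There are $2^{o(N)}$ pairs of vertices, so Hoeffding's inequality gives $|\langle\chi_u,\chi_v\rangle|\le1/(4d)$ for all $u\ne v$, with probability $1-o(1)$.

Let $\Phi$ have the column $e_u\otimes\chi_v+e_v\otimes\chi_u$ for each edge $uv$ of $G_2$. Each column has $\ell_1$ norm $2N$.

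A clique on $K=2N^2+2$ vertices gives $\binom K2>KN^2$ columns supported on $KN^2$ rows. In the satisfiable case, $\Phi$ therefore has a unit null vector $\beta^0$ with $\|\beta^0\|_0\le3N^4$ and $\|\beta^0\|_1\le2N^2$.

In the unsatisfiable case, let $\beta$ have at most $k\le2^{\sqrt N}$ nonzero entries. Orient its support as in Step 1, and put $y_u=\sum_{u\to v}\mathrm{sign}(\beta_{uv})\chi_v$. Then $\langle y_u,\chi_v\rangle$ is within $1/4$ of $\mathrm{sign}(\beta_{uv})\mathbf 1\{u\to v\}$. Summing over both ends of each edge gives $\langle y,\Phi\beta\rangle\ge\|\beta\|_1/2$. Also $\|y\|_2^2\le5k/4$. Hence
$$\|\Phi\beta\|_2\ge\|\beta\|_1/(3\sqrt k).\tag{12}$$

**Step 3: adding a right-hand side.** Let $\sigma$ be an independent uniform sign vector indexed by the edges, and set
$$A_0=\frac1{3N}\begin{pmatrix}\Phi\\ \sigma^\top\end{pmatrix},\qquad b_0=\frac1{3N}\begin{pmatrix}0\\ 1/(4N^2)\end{pmatrix}.$$

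In the satisfiable case, the Paley–Zygmund inequality gives $|\sigma\cdot\beta^0|\ge1/2$ with probability at least $3/16$. Then $\beta^*=\beta^0/(4N^2\,\sigma\cdot\beta^0)$ proves (a).

In the unsatisfiable case, either $|\sigma\cdot\beta-1/(4N^2)|\ge1/(8N^2)$ or $\|\beta\|_1\ge1/(8N^2)$. Using (12) in the second case, both give $\|A_0\beta-b_0\|_2\ge1/(72N^3\sqrt k)$. This proves (b).

Padding with zero columns to reach $p=(2N)^{2\ell}$ preserves both conclusions. All steps take time polynomial in $p$. ∎
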